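# The cost of verifying large tagged security protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional verification rests on two beliefs: that verifying a protocol takes time exponential in its length, and that splitting it into components leaves only the cost of the largest one. We determine when they are true, for unboundedly many sessions with fresh nonces and compromised agents. Our protocols are typed, forward no ciphertexts, send no long-term keys, and contain no two encryptions of the same form. They are also *leak-free*: a nonce that is hidden from the intruder when first sent stays hidden.

For two roles, secrecy, agreement and injective synchronisation are decidable exactly in polynomial time. For three roles, agreement and synchronisation are EXPTIME-complete, even if only signatures are used. For any number of roles, a chain of components of total size $N$, with at most $b$ encryptions per component, can be verified exactly in time $2^{O(b)}N^{O(1)}$, provided that every encryption names all agents and every component ends with synchronisation claims. Beyond two roles, the upper bounds for synchronisation assume that partner runs are identified by their fresh values. Leak-freeness can be tested along the way if each secret nonce is first sent under a single lock. Without such a restriction it is coNP-hard.

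## 1 Introduction

Deployed security protocols are long. Key establishment is followed by confirmation, key updates and data transfer, and each phase uses values from the earlier ones. Andova, Cremers, Gjøsteen, Mauw, Mjølsnes and Radomirović [1] built their framework for compositional verification on two statements about such protocols. One is an observation: the running time of automatic tools grows exponentially with the number of messages. The other is an expectation: a composed protocol should cost about as much to verify as its largest component. They gave sufficient conditions under which properties of components carry over to a sequential composition. Their syntactic condition, *strong independence*, asks that different components use encryptions of different forms. They left both statements about cost informal.

Their opening example shows where the difficulty lies. Take the Needham–Schroeder–Lowe protocol

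$$A\to B:\{n_A,A\}_{pk(B)},\qquad B\to A:\{n_A,n_B,B\}_{pk(A)},\qquad A\to B:\{n_B\}_{pk(B)},$$

and run it twice, with new nonces and different tags. No message can be mistaken for another. Authentication still fails, because $A$ may do the first half with one run of $B$ and the second half with another. Repeating $n_B$ in the fourth message repairs this.

Once encryptions have distinct forms, what remains is therefore a question about the identity of runs. The ciphertexts that a run accepts come from other runs, which accepted ciphertexts from further runs, and so on. This tree of runs can be exponentially large. Authentication holds when the nonces force enough of it to collapse into one session.

In this paper we determine the complexity of that question. As in [1], variables hold atomic values and long-term keys are never sent. We require distinct forms for all encryptions, including those within one component. We also assume leak-freeness, the absence of temporary secrets that is familiar from the decidability results of Lowe [21] and of Ramanujam and Suresh [23]. Within this class we prove the following, for unboundedly many sessions.

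* **With two roles, the exponential cost is avoidable** (Theorem 13). Secrecy, agreement, synchronisation and injective synchronisation are decidable in polynomial time. No decomposition is needed, and the encryptions need not name the agents.
* **With three roles, it is unavoidable** (Theorem 16). Agreement and synchronisation are EXPTIME-complete, so they have no polynomial-time algorithm.
* **Composition confines it to the largest component** (Theorem 19). Suppose that every encryption names all agents, and that each role claims synchronisation at its last read in each component. Then these claims can be decided together in time $2^{O(b)}N^{O(1)}$, however many values the components pass on.

With more than two roles, the upper bounds cover those synchronisation claims whose partner runs are identified by fresh values, which we call *anchored*. For *simply locked* protocols, in which each secret nonce is first sent under a single lock, the algorithms also test leak-freeness.

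All three algorithms are exact: they miss no attack and report no false one. To our knowledge, Theorem 13 is the first exact polynomial-time procedure for secrecy and authentication with unboundedly many sessions and fresh nonces. The key establishment sequence of WiMAX, which is the case study of [1], has two roles.

### Overview of the paper

Section 2 gives the model. Section 3 shows that each claim has a single most general scenario from which its truth can be read. Section 4 proves the three complexity results, and Section 5 applies the two-role algorithm to WiMAX. Section 6 discusses related work and Section 7 concludes.

## 2 Protocols and Their Semantics

### 2.1 Protocol specification

There are three sorts of *identifiers*: role names, nonces and shares. A share stands for the public half of an ephemeral key pair. Nonces and shares are called *fresh names*. Messages and keys are given by

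$$m::=v\mid c\mid(m,m)\mid\{m\}_\kappa,\qquad \kappa::=pk(u)\mid sk(u)\mid h\mid f(t_1,\dots,t_j).$$

Here $v$ is an identifier, $c$ is a public constant, and $f$ ranges over public one-way functions. Each $t_i$ is an identifier or a common secret $k(u,u')$, and $u,u'$ are role names or shares.

The keys $pk(u)$ and $sk(u)$ are inverse to each other, and $f(\dots)$ is its own inverse. The key $h$ is public and nobody has its inverse. Thus signatures and hashes are written as encryptions. For role names, $k(u,u')$ is a long-term shared key. For shares it is the free-term idealisation of a Diffie–Hellman secret. There are no equations between terms.

An occurrence of an encryption in a protocol is a *block*. An occurrence of an identifier is a *content* occurrence if it is not part of a key, and it is *in clear* if it lies in no block. An *instance* of a term replaces each identifier by an atomic value of the same sort.

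**Definition 1.** A *protocol* is a list of messages $s_i\to r_i:m_i$, where $s_i$ and $r_i$ are distinct roles, with the following properties.

* **(P1)** For consecutive messages, $s_{i+1}=r_i$ or $(s_{i+1},r_{i+1})=(s_i,r_i)$.
* **(P2)** Each fresh name is *born* in the first message that contains it and is *owned* by the sender of that message. Any other role first meets it in a message that the role reads. A share occurs in clear in the message where it is born.
* **(P3)** No two blocks have a common instance.

With two roles, (P1) and the condition on other roles in (P2) are automatic. A distinct constant in each block ensures (P3). We write $N$ for the size of the protocol.

### 2.2 Runs and traces

There are infinitely many trusted and untrusted agents. A *run* of a role assigns a value to every identifier. Its own role name gets a trusted agent, and the other role names get arbitrary agents. The fresh names that it owns get newly generated values, and the others get arbitrary values of the right sort.

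A run *handles*, that is, sends or reads, the messages of its role in order, and it may stop at any point. Its *height* is the index of the last message it has handled, or $0$ if there is none. A *trace* is a finite interleaving of any number of runs in which every message read is derivable by the intruder from those sent before.

The intruder knows all agents and constants, the key $h$, and infinitely many nonces and shares of his own. He has $sk(u)$ when $u$ is an untrusted agent or one of his shares. He can pair, split, encrypt, decrypt with the inverse key, and apply $pk$ and each $f$. He can form $k(u,u')$ if he knows $u$ and $u'$ and has the secret key of one of them.

**Definition 2.** A value is *safe* in a trace if it is a trusted agent, a share generated by a run, or a nonce generated by a run that is not derivable immediately after it is first sent. A trace is *leak-free* if no safe nonce is ever derivable. A protocol is leak-free if all its traces are.

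The following terms describe what the intruder can do when $Z$ is the set of identifiers with safe values.

* A key is *$Z$-secret* if it is $h^{-1}$, or $sk(u)$ with $u\in Z$, or $f(\dots)$ with an argument that is a nonce in $Z$ or is $k(u,u')$ with $u,u'\in Z$.
* A block $\{m\}_\kappa$ is *$Z$-sealed* if $\kappa^{-1}$ is $Z$-secret.
* A block $\{m\}_\kappa$ is *$Z$-unforgeable* if $\kappa$ is $Z$-secret or a nonce of $Z$ occurs in $m$ outside all inner blocks.
* A content occurrence is *$Z$-protected* if some block around it is $Z$-sealed.

All four notions are monotone in $Z$. The innermost block containing any occurrence of a nonce of $Z$ is $Z$-unforgeable.

To analyse message $m_i$, let $W$ consist of $Z$ and the names born in $m_i$. Repeatedly delete from $W$ a nonce born in $m_i$ that has a content occurrence in $m_i$ which is not $W$-protected. Let $\mathrm{new}_i(Z)$ be the set of names born in $m_i$ that survive. It is monotone in $Z$, and it depends only on the role names and the older names in $Z$ that occur in $m_i$.

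**Lemma 3.** Let a leak-free trace be extended by a run sending $m_i$. Let $Z$ be the set of role names and previously handled names that have safe values in this run. The extension is leak-free if and only if every content occurrence in $m_i$ of a nonce of $Z$ is $(Z\cup\mathrm{new}_i(Z))$-protected. In that case the safe names born in $m_i$ are exactly $\mathrm{new}_i(Z)$.

*Proof.* Before the event the intruder knows every share that has been sent. Of the nonces that have occurred he knows exactly the unsafe ones. The deletions are therefore the steps by which he extracts new nonces from the message. If he also reaches a nonce of $Z$, the trace leaks. Otherwise he gains no older value. Older ciphertexts have keys made of older values, so none of them can be newly opened, and his analysis is complete. ∎

The *honest session* has one run of each role, all with the same trusted agents, and every message is delivered as specified. Lemma 3 tests it for leaks in polynomial time. If it leaks, the protocol is not leak-free, so from now on we assume that it does not. Let $Z^*$ be the set of identifiers that are safe in it. We call the nonces in $Z^*$ *private*. A private nonce never occurs in clear.

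### 2.3 Security properties

A claim is made by a role $r$ on reaching a height $p$. It must hold for every run of $r$ that reaches $p$ and has only trusted agents. It may mention role names and the names handled so far.

* *Secrecy* of a nonce or key says that its value is never derivable.
* *Agreement* with another role $r'$ on a set $V$ of identifiers, containing all role names, says that some run of $r'$ has by then handled the fresh names in $V$ and has the same values on $V$.
* *Synchronisation* is claimed by the reader of $m_p$. It says that there is a *cast*: one run for each role involved in $m_1,\dots,m_p$, including the claimant and all with the same agents. For every $i\le p$, the cast's run of $s_i$ sent the same instance of $m_i$ that its run of $r_i$ later read.
* For two roles, *injective synchronisation* says in addition that distinct claimants in a trace can be given distinct partners.

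By (P1), the messages $m_1,\dots,m_p$ are exactly those that causally precede the claim. So these are the synchronisation properties of [10].

A synchronisation claim is *anchored* if the roles involved can be listed, starting with the claimant, so that each later role owns a fresh name that an earlier role handles in $m_1,\dots,m_p$. The values held by the runs then leave at most one candidate for the cast.

## 3 Most General Scenarios

### 3.1 Skeletons

A skeleton records which runs exist, where their ciphertexts come from, and which of their values are safe. The name and the general idea come from [12].

**Definition 4.** A *skeleton* is a finite set of nodes. Each node $x$ has a role, a height, and a set $Z(x)$ of *marked* identifiers, taken from the role names and the names it has handled. For a block $e$ in a message that $x$ has read, $x$ may have a *source* $\mathrm{src}_e(x)$, which is a node that has sent that message. Let $\sim_v$ be the least equivalence that relates $x$ and $\mathrm{src}_e(x)$ whenever $v$ occurs in $e$. The skeleton is *closed* if it satisfies the following rules.

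* **(R1)** The role of $x$ is in $Z(x)$. If $x\sim_v y$ and $v\in Z(x)$, then $v\in Z(y)$.
* **(R2)** If $x$ has sent $m_i$, then $\mathrm{new}_i(Z(x))\subseteq Z(x)$.
* **(R3)** If $x$ has read a $Z(x)$-unforgeable block $e$, then $\mathrm{src}_e(x)$ is defined.
* **(R4)** If $\mathrm{src}_e(x)=y$, then $\mathrm{src}_{e'}(x)=y$ for every block $e'$ inside $e$ and every $Z(y)$-sealed block $e'$ around $e$.
* **(R5)** If $x\sim_v y$ and both nodes have the role that owns $v$, then $x=y$.

None of these rules offers a choice. They nevertheless hold in every leak-free trace.

**Lemma 5.** Every leak-free trace has a closed skeleton whose nodes are its runs and whose marks are the identifiers with safe values. In it, $\mathrm{src}_e(x)$ sent $x$'s instance of $e$ before $x$ read it.

*Proof.* A derivable ciphertext can either be extracted from a sent message by splitting and decrypting, or be built from a derivable key and derivable content. When $x$ reads $m_i$, traverse $m_i$ from the top.

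Suppose that the instance of a block $e$ can be extracted from a message of a run $y$. By (P3) it stands there at the position of $e$. Make $y$ the source of $e$ and of all blocks inside $e$. The blocks around $e$ were opened in $y$'s message, so none is $Z(y)$-sealed. This gives (R4).

Otherwise the intruder built the instance, so $e$ is not $Z(x)$-unforgeable, and we continue into its content. This gives (R3).

Nodes related by $\sim_v$ have the same value for $v$, which gives (R1) and (R5). Rule (R2) follows from Lemma 3. ∎

A *seed* $(r,p,Z_0)$ consists of a role, a height and a set $Z_0\subseteq Z^*$ of marks. A skeleton with a distinguished root *extends* the seed if the root has role $r$, height at least $p$, and all marks in $Z_0$. A *homomorphism* preserves the root, roles and sources, and does not decrease heights or marks. A closed skeleton extending a seed is *universal* if it has a homomorphism into every closed skeleton extending that seed. In particular it maps into the skeleton of the honest session, so all its marks lie in $Z^*$.

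**Lemma 6.** If the protocol has $b$ blocks, every seed has a universal skeleton with at most $2^b$ nodes. It can be computed in time $2^{O(b)}N^{O(1)}$.

*Proof.* Start with the root alone and repair violated rules until none remains. For (R1) and (R2), add marks. For (R3), create a new source whose height is the index of the message. For (R4), define the required source, merging two nodes if a different source is already defined. For (R5), merge the two nodes. A merged node takes the larger height and the union of the marks, and its sources for the same block are merged in turn. Every step preserves the existence of a homomorphism into any closed skeleton extending the seed.

An *address* of a node is a sequence of blocks, from messages with strictly decreasing indices, whose sources lead from the root to that node. We maintain the invariant that every non-root node of height $q$ is a sender of $m_q$ and has an address ending in a block of $m_q$.

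When (R3) creates a source of $x$ for a block $e$ of $m_i$, either $x$ is the root or $i$ is less than the height of $x$. So the address of $x$ followed by $e$ is an address of the new node. A merge keeps the address of the taller node.

An address that is defined stays defined, so each address is created at most once. There are at most $2^b$ addresses. Every other step adds a mark, adds a source or removes a node. ∎

### 3.2 From skeletons to traces

Conversely, a closed skeleton can be executed. Give each $\sim_v$-class a value for $v$, with all these values distinct. For a role name, take an agent who is trusted exactly if the name is marked. For a fresh name, take the value generated by the node of the owning role if the class contains one, and a value of the intruder otherwise. By (R5) this is well defined.

Order the events by the relation $\prec$ generated by three kinds of pairs:

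1. consecutive events of a node;
2. the sending of a block by a source, and the corresponding read;
3. the event in which a name $v$ is born at a node $y$, and any read of a message containing $v$ by a node $x\sim_v y$.

Each pair either increases the message index or leads from a send to a read of the same index. So $\prec$ is acyclic. Moreover, a send of $m_i$ precedes a read of $m_i$ only if the two form a generating pair.

**Lemma 7.** Let a closed skeleton have all its marks in $Z^*$. Then every linear extension of $\prec$ is a trace. Once a node $x$ has handled an unmarked nonce, the value of that nonce is derivable. The same holds for every key over role names and handled names that is not $Z(x)$-secret.

*Proof.* By (R2), an unmarked class of shares contains no owner, so its value belongs to the intruder. Shares are born in clear. The statement about keys therefore follows from the statement about nonces. We proceed by induction along the order.

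Suppose that $x$ sends $m_i$. The older unmarked nonces are derivable by induction. By (R2), an unmarked nonce born in $m_i$ is deleted in the computation of $\mathrm{new}_i(Z(x))$. Each deletion is an extraction that the intruder can perform.

Suppose that $x$ reads $m_i$. Each name in $m_i$ has a value of the intruder or one that has already been born. By (R1) and induction, the unmarked nonces are derivable. These include all nonces in clear, which are not private. Now traverse $m_i$ from the top. A block without a source is not $Z(x)$-unforgeable, so the intruder has its key and its outermost nonces, and builds it from its parts.

If the traversal reaches a block with source $y$, then no block around it has a source. By (R4), none of those blocks is $Z(y)$-sealed. The intruder extracts the block from the message that $y$ has already sent, and this instance equals the one that $x$ expects. ∎

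The truth of a claim can now be read from one skeleton.

**Theorem 8.** Consider a claim of role $r$ at height $p$. Let $U$ be universal for the seed $(r,p,Z_0)$, where $Z_0$ is the set of all role names, and let $x$ be its root. Associate the following criteria with the claims.

* *Secrecy.* The nonce is in $Z(x)$, or the key is $Z(x)$-secret.
* *Agreement.* Some node $y$ of role $r'$ satisfies $y\sim_v x$ for all $v\in V$.
* *Synchronisation.* There are nodes $x_{r'}$ for the roles $r'$ involved, with $x_r=x$, which are $\sim_v$-equivalent for every role name $v$. For each $i\le p$, the nodes $x_{s_i}$ and $x_{r_i}$ have handled $m_i$ and are $\sim_v$-equivalent for all $v$ in $m_i$. In addition, either a name is born in $m_i$, or $x_{s_i}$ is a source of $x_{r_i}$ for a block of $m_i$.

If the criterion holds, the claim holds in every leak-free trace. If it fails, the claim fails in some trace. For synchronisation, the second statement assumes that the claim is anchored or that there are two roles.

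*Proof.* For the first statement, take a leak-free trace, cut off at the claim in the case of authentication. Map $U$ into its skeleton from Lemma 5. Marks give safe values, and $\sim_v$ gives equal values. For synchronisation, a source sends before the read, and a fresh value cannot be read before it is born.

For the second statement, execute $U$ by Lemma 7. Nodes have equal values for $v$ exactly when they are $\sim_v$-equivalent. This settles secrecy and agreement.

For anchored synchronisation, the only candidate cast is the same in all linear extensions. If it is incomplete, or its agents or messages differ, the claim fails. Otherwise the last condition of the criterion fails for some $i$. The send and the read of $m_i$ are then unordered, and we choose an extension in which the read comes first.

It remains to treat two roles when the partner role owns no name in $m_1,\dots,m_p$. Suppose first that it sends a message $m_j$ with $j<p$. Follow the honest session, but stop the partner before $m_p$. Let a second run repeat the partner's events and send $m_p$. The first run never sends $m_p$, and the second sends $m_j$ too late, so the claim fails.

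Suppose instead that the partner role sends only $m_p$. The criterion is preserved by homomorphisms, so we may take $U$ from Lemma 6. There, every partner node of height $p$ is a source of the root for a block of $m_p$. Order the events by message index. For each $i<p$, put the root's send of $m_i$ after every read of $m_i$ that is not forced to follow it. Any cast in this trace would satisfy the criterion, so there is none. ∎

### 3.3 Testing for leaks

To test for leaks we must reason backwards, from the safety of a nonce to the reason for it. This involves no choice when the reason is unique.

**Definition 9.** A protocol is *simply locked* if, for every content occurrence of a private nonce $n$ in the message where $n$ is born, there is a unique minimal $Z\subseteq Z^*$ for which the occurrence is $Z$-protected. We write $\mathrm{lock}(n)$ for the union of these sets over the occurrences of $n$.

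Minimal protecting sets have at most two elements, so the condition can be checked in polynomial time. For such protocols we add a sixth rule to the definition of closed skeletons. Lemma 6 is unaffected.

* **(R6)** If a private nonce $n\in Z(y)$ is owned by the role of $y$, then $\mathrm{lock}(n)\subseteq Z(y)$.

At a node $y$ that satisfies (R6) and has its marks in $Z^*$,

$$\text{every marked name born in a message } m_i \text{ sent by } y \text{ lies in } \mathrm{new}_i(Z(y)).\tag{1}$$

Indeed, the first marked nonce to be deleted would still have all its occurrences protected.

**Theorem 10.** Let the protocol be simply locked. For every message $m_i$ and every older private nonce $n$ with a content occurrence in $m_i$, let $x$ be the root of a universal skeleton for $(s_i,p,\{n\})$, where $p$ is the height of the sender just before $m_i$. The protocol is leak-free if and only if, in every case, all content occurrences of $n$ in $m_i$ are $(Z(x)\cup\mathrm{new}_i(Z(x)))$-protected.

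*Proof.* We begin with an observation about closed skeletons in which no node reads a marked nonce in clear. *The class of a marked nonce contains a node of the owning role.* A node of another role first meets the nonce in a read, inside an unforgeable block. The source of that block is an owner or met the nonce in an earlier message, and the observation follows by induction.

Apply this to the skeleton of a leak-free trace. By Lemma 3, monotonicity and induction on the message of birth, all safe identifiers lie in $Z^*$. Every content occurrence of a safe nonce at its birth is protected by safe identifiers, which therefore include the unique minimal set. So (R6) holds in these skeletons.

Suppose that some trace leaks, and consider the send that causes its first leak. Lemma 3 gives a message $m_i$ and a safe nonce $n$ with an unprotected occurrence. The universal skeleton maps into the skeleton of the trace before that send, so by monotonicity the test fails.

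Conversely, suppose that the test fails. Execute the universal skeleton by Lemma 7, with one change. Marked classes of shares without an owner receive shares from honest sessions executed beforehand. The proof of Lemma 7 is unaffected. If this trace leaks, we are done.

Otherwise its safe identifiers are exactly the marked ones. For role names and shares this holds by construction, and unmarked nonces are derivable. A marked nonce has an owner, and it is safe by (1), Lemma 3 and induction along the trace. By Lemma 3, the root now causes a leak by sending $m_i$. ∎

Some restriction of this kind is needed.

**Proposition 11.** Leak-freeness of two-role protocols is coNP-hard.

*Proof.* Take a CNF formula with variables $z_1,\dots,z_q$, and give all blocks distinct tags. First $B$ sends $\{a_\ell\}_{pk(A)}$ for every literal $\ell$. Next $A$ sends $\{d_j\}_{f(a_{z_j})}$ and $\{d_j\}_{f(a_{\neg z_j})}$ for every $j$, and $\{n\}_{f(a_\ell:\,\ell\in C)}$ for every clause $C$. Finally $A$ sends $\{n\}_{f(d_1,\dots,d_q)}$.

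The intruder can choose freely the set $M$ of literals whose nonces are safe in a run of $A$. Then $n$ is safe if and only if $M$ meets every clause, and $d_j$ is safe if and only if $M$ contains both $z_j$ and $\neg z_j$. Only $n$ is sent again as content. By Lemma 3, there is a leak if and only if the formula is satisfiable. ∎

## 4 The Cost of Verification

### 4.1 Two roles

Call two nodes *neighbours* if one is a source of the other. The *label* of the edge $xy$ is the set of blocks $e$ with $\mathrm{src}_e(x)=y$ or $\mathrm{src}_e(y)=x$. An identifier is *on* the edge if it occurs in the label.

With two roles, the roles alternate along every path. If the edges form a tree, (R5) therefore says only this: no node has two neighbours with the same name of their role on both edges.

We shall construct universal skeletons that are trees. The trees may be exponentially large, so we compute only the root and its neighbours. The reason this suffices is that a branch below a neighbour is either absorbed into the root or not affected by the root at all.

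Let $y$ be a neighbour of $x$. The names *tied to $x$ at $y$* form the least set containing

* every name on the edge $xy$ that is owned by the role of $x$, and
* every nonce in $Z(y)$, owned by the role of $y$, that has a content occurrence, in the message where it is born, inside a $Z(y)$-sealed block containing a tied name.

Homomorphisms preserve tied names.

**Lemma 12.** In a closed skeleton of a two-role protocol, let $z$ be a neighbour of $y$.

(i) Suppose that a nonce $n\in Z(y)$ owned by the role of $y$ is on the edge $yz$. Then every $Z(y)$-sealed block around a content occurrence of $n$, in the message where $n$ is born, is in the label of $yz$.

(ii) If a name tied to $x$ at $y$ is on the edge $yz$, then $z=x$.

*Proof.* (i) Since there are only two roles, $z$ has read the message in which $n$ is born. By (R1), $n\in Z(z)$. By (R3), the innermost block around the occurrence has a source, which is $y$ by (R5). Now apply (R4).

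(ii) For a tied name of the first kind this is (R5). For the second kind, use (i) and induction on the definition. ∎

**Theorem 13.** For leak-free protocols with two roles, secrecy, agreement, synchronisation and injective synchronisation are decidable in polynomial time. For simply locked protocols with two roles, leak-freeness is decidable in polynomial time.

*Proof.* When deciding claims we use (R1)–(R5) and seeds that mark only role names. When testing for leaks we use (R1)–(R6) throughout.

For each seed we define a universal skeleton that is a tree and whose root has the height of the seed. We compute its *star*, which consists of the root and its neighbours, with their heights, marks and labels.

Call a seed *generic* if it marks only role names. There are $O(N)$ generic seeds. We treat them first, by increasing height, taking the sender of each message before its reader. The other seeds are treated afterwards in the same way.

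**The algorithm.** Start with the root $x$ of the seed. For a neighbour $y$, let $G_y$ be the tree of the generic seed that has the current role, height and marked role names of $y$. Write $y^\circ$ for its root. The node $y$ is the sender of a message that $x$ has read, so the star of $G_y$ is already known. Below, "tied" means tied to $x$ at $y$. Repeat the following steps until nothing changes.

* **(a)** Repair (R3) at the root, and the other rules at all nodes, as in Lemma 6.
* **(b)** Add $Z(y^\circ)$ to $Z(y)$.
* **(c)** If $y$ has read a $Z(y)$-unforgeable block $e$ containing a tied name, set $\mathrm{src}_e(y)=x$.
* **(d)** Call a neighbour $z$ of $y^\circ$ in $G_y$ *absorbed* if the label of $y^\circ z$ contains
  * a block containing a tied name, or
  * a block $e$ with $\mathrm{src}_e(y)=x$, or
  * a block sent by $y$ that lies inside a $Z(y)$-sealed block containing a tied name.

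  Add the label of every absorbed $z$ to the label of $xy$, merging neighbours of $x$ if its sources conflict.

Only the root creates nodes, at most one for each block. Every other change adds a mark, adds a source or merges two neighbours. So the algorithm takes polynomial time and yields a star.

Let $T$ be this star with the following branches attached. At each neighbour $y$, attach a copy of every branch of $G_y$ that starts at a non-absorbed neighbour of $y^\circ$. We show that $T$ is universal.

**The homomorphism.** Let $C$ be a closed skeleton extending the seed. We maintain a homomorphism $\varphi$ from the star into $C$. Step (a) preserves it as in Lemma 6. Since $G_y$ is universal, it maps into $C$ with $y^\circ\mapsto\varphi(y)$. This justifies (b).

In (c), the source of $e$ at $\varphi(y)$ exists by (R3), and it is $\varphi(x)$ by Lemma 12(ii). In (d), the image of an absorbed $z$ is $\varphi(x)$. This follows from Lemma 12(ii) in the first case, from uniqueness of sources in the second, and from (R4) and Lemma 12(ii) in the third. At the end, the maps of the trees $G_y$ extend $\varphi$ to $T$.

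**Additional marks are tied.** We claim that in the final star,

$$\text{every identifier in } Z(y)\setminus Z(y^\circ) \text{ is a tied name.}\tag{2}$$

The two sets contain the same role names. By universality, earlier uses of (b), at $y$ or at nodes merged into $y$, added only members of the final $Z(y^\circ)$. We need two facts about a name $v\in Z(y)\setminus Z(y^\circ)$.

* **(F1)** If the role of $x$ owns $v$, then $v$ is on the edge $xy$, and hence is tied.
* **(F2)** If $v$ is born in a message $m_i$ sent by $y$, then $v\in\mathrm{new}_i(Z(y))$.

Without (R6), a mark as in (F1) can only have arrived by (R1). The root obtains a mark on a name of the other role only from a neighbour with that name on its edge, and such neighbours are merged. So a mark as in (F2) was first placed by (R2), at $y$ or at a node merged into $y$. Then (F2) follows by monotonicity.

With (R6), fact (F2) is (1). For (F1), note that (R6) adds nothing for a nonce that was marked by (b) or (R2), because its lock is marked with it. If a marked nonce owned by $y$ is on the final edge $xy$, then so is its lock. This follows from Lemma 12(i) with $z=x$, whose proof uses (R3) only at $x$. By induction on the steps, every mark placed at $y$ by (R1) or (R6) on a fresh name is on the final edge. This gives (F1).

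Since $\mathrm{new}_i(Z(y^\circ))\subseteq Z(y^\circ)$, it remains to show that every name in

$$D_i=\mathrm{new}_i(Z(y))\setminus\mathrm{new}_i(Z(y^\circ))$$

is tied, for each $m_i$ sent by $y$. We use induction on $i$ and, for fixed $i$, on the order of the deletions that compute $\mathrm{new}_i(Z(y^\circ))$.

Let $n\in D_i$ be deleted from the current set $W$. It has an occurrence that is not $W$-protected. That occurrence is protected by the final set $W'\subseteq Z(y)$ of the computation of $\mathrm{new}_i(Z(y))$. So a $Z(y)$-sealed block around it has in its key a name $u\in W'\setminus W$.

If $u$ is older than $m_i$, it lies in $Z(y)\setminus Z(y^\circ)$, and it is tied by (F1) or by (F2) and induction. Otherwise $u$ is a member of $D_i$ that was deleted before $n$, and it is tied by induction. In both cases $n$ is tied. This proves (2).

**The tree is closed.** The rules hold at the root and on the edges of the star by (a), as do (R2) and (R6) at each neighbour $y$. Within an attached branch nothing has changed. It remains to check each $y$ and its edges to the non-absorbed nodes $z$.

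* Sources at $y$ are unique, by the second case of (d).
* For (R1), the edge $yz$ carries no tied name. By (b) and (2), $Z(y)$ and $Z(y^\circ)$ agree on the identifiers on that edge.
* For (R3), a block read by $y$ that is $Z(y^\circ)$-unforgeable has a source in $G_y$, which is either kept or replaced by $x$. Any other $Z(y)$-unforgeable block contains a tied name by (2), so (c) applies.
* For (R4), only blocks sent by $y$ matter, since $Z(z)$ is unchanged. A block that is $Z(y)$-sealed but not $Z(y^\circ)$-sealed contains a tied name by (2). If it enclosed a block in the label of $yz$, then $z$ would be absorbed.
* For (R5), a name of the role of $x$ on both $xy$ and $yz$ would be tied, so $z$ would be absorbed.

Hence $T$ is universal.

**Reading off the answer.** The criterion for secrecy and the test of Theorem 10 concern only the root. If a node witnesses agreement, so does the first node on the path from the root to it. A witness for synchronisation is a source of the root, or it owns a name born in $m_p$ and shares that name with the root. In both cases it is a neighbour, using (R5) in the second. So the star decides all the criteria of Theorem 8.

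Finally, injective synchronisation holds if and only if synchronisation holds and the claiming role owns a name in $m_1,\dots,m_p$. If it owns one, the partner's value for that name determines the claimant. If it owns none, a second claimant can repeat the events of the first in the honest session, where there is only one partner. ∎

### 4.2 Three roles

With two roles, a nonce can only go to a neighbour and return. With three, it can reach a run along two different routes, and so impose an equation between them. We use this to simulate equations between unary functions, which we write on the right.

A *system* is a finite set of function symbols, including a symbol $1$, with equations of the form $\alpha\beta=\gamma$. These include $1\alpha=\alpha$ and $\alpha1=\alpha$ for every symbol $\alpha$.

Arbitrary equations between words can be put in this form. Introduce a symbol $[u]$ for each prefix $u$ of a side, with $[\varepsilon]=1$. Use the equations $[u]\alpha=[u\alpha]$ for the prefixes, and $[u]1=[v]$ for each given equation $u=v$.

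A system is *non-trivial* if it has a solution by total functions on some set, with $1$ the identity, in which some symbol moves some point. It *collapses within radius $d$* if the following holds for every interpretation by partial functions and every point $x$. If at all points $xu$ with $|u|\le d$ the symbol $1$ acts as the identity and all equations hold with both sides defined, then every symbol fixes $x$.

**Lemma 14.** There is an EXPTIME-complete language, and a polynomial-time map from inputs to systems with a radius $d$ in unary, such that members give systems that collapse within radius $d$ and non-members give non-trivial systems.

*Proof.* By [4] and padding, some alternating machine with linear space accepts an EXPTIME-complete language. Write its configurations as words in $\Sigma^q$, with initial configuration $w_0$ and a unique accepting configuration $w_{\mathrm{acc}}$. Assume that universal states branch in two.

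Acceptance is described by polynomially many rules $j$. A rule fixes the head position, the three cells around it and, in an existential state, a transition. It has a domain $E_j=E_{j,1}\times\dots\times E_{j,q}$ and two successor maps $\phi_{j,1},\phi_{j,2}$, which are equal in the existential case. These maps act letter by letter and are injective on $E_j$. Let $\phi_{j,0}$ be the identity.

The *good* words form the least set that contains $w_{\mathrm{acc}}$, and contains $w\in E_j$ whenever it contains $\phi_{j,1}(w)$ and $\phi_{j,2}(w)$. The input is accepted if and only if $w_0$ is good.

The *basic* symbols are $\mathsf s,\mathsf l,\mathsf r,\mathsf a_j,\mathsf b_j$, the symbols $\mathsf g_{j,t,i}$ for $t\in\{0,1,2\}$ and $0\le i\le q$, and a symbol $\tau^{(i)}$ for each letter $\tau$ and position $i$. A word $w$ stands for $w_1^{(1)}\cdots w_q^{(q)}$, and $\mathsf G_{j,t}$ stands for $\mathsf g_{j,t,q}$. There is a further symbol $\mathsf p_\alpha$ for each basic symbol $\alpha$. The equations are

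$$\begin{aligned}
&\mathsf s\,\mathsf g_{j,t,0}=\mathsf s,\qquad \tau^{(i)}\mathsf g_{j,t,i}=\mathsf g_{j,t,i-1}\,\phi_{j,t,i}(\tau)^{(i)}\quad(\tau\in E_{j,i}),&&\text{(E1)}\\
&\mathsf G_{j,1}\mathsf l\,\mathsf a_j=\mathsf G_{j,0}\mathsf l,\qquad \mathsf G_{j,1}\mathsf r\,\mathsf a_j=\mathsf G_{j,2}\mathsf l\,\mathsf b_j,\qquad \mathsf G_{j,2}\mathsf r\,\mathsf b_j=\mathsf G_{j,0}\mathsf r,&&\text{(E2)}\\
&\mathsf s\,w_{\mathrm{acc}}\mathsf l=\mathsf s\,w_{\mathrm{acc}}\mathsf r,&&\text{(E3)}\\
&\mathsf s\,w_0\mathsf l\,\mathsf p_\alpha=\varepsilon,\qquad \mathsf s\,w_0\mathsf r\,\mathsf p_\alpha=\alpha,&&\text{(E4)}
\end{aligned}$$

where $\phi_{j,t,i}$ is the action of $\phi_{j,t}$ at position $i$. Convert them into a system as above, and put $d=q+1$.

Suppose that $w_0$ is good and that the equations hold within radius $d$ of $x$. By (E1), $x\mathsf s w\mathsf G_{j,t}=x\mathsf s\,\phi_{j,t}(w)$ for all $w\in E_j$. By (E3), and by (E2) at the points $x\mathsf s w$, induction gives $x\mathsf s w\mathsf l=x\mathsf s w\mathsf r$ for every good $w$.

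Then (E4) gives $x\alpha=x$ for every basic $\alpha$. Hence also $x\mathsf p_\alpha=x\mathsf s w_0\mathsf l\,\mathsf p_\alpha=x$. The prefix symbols fix $x$ as well, so the system collapses.

Suppose that $w_0$ is not good. Let $Y$ consist of the words of length at most $q$, an element $0$, and elements $w\mathsf l$ and $w\mathsf r$ for $w\in\Sigma^q$, where $w\mathsf l=w\mathsf r$ exactly if $w$ is good. The basic symbols other than $\mathsf s$ act on $Y$ as follows, with value $0$ in all other cases.

* The symbol $\tau^{(i)}$ appends $\tau$ to a word of length $i-1$.
* The symbols $\mathsf l$ and $\mathsf r$ send $w\in\Sigma^q$ to $w\mathsf l$ and $w\mathsf r$.
* The symbol $\mathsf g_{j,t,i}$ applies $\phi_{j,t}$ letter by letter to a word in $E_{j,1}\times\dots\times E_{j,i}$.
* For $w\in E_j$, put $u=\phi_{j,1}(w)$ and $v=\phi_{j,2}(w)$. Let $\mu=w\mathsf l$ if $u$ is good, and $\mu=w\mathsf r$ otherwise. Then $\mathsf a_j$ sends $u\mathsf l\mapsto w\mathsf l$ and $u\mathsf r\mapsto\mu$, and $\mathsf b_j$ sends $v\mathsf l\mapsto\mu$ and $v\mathsf r\mapsto w\mathsf r$.

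The last clause is consistent. Each of $u$ and $v$ determines $w$. If $u$ is good, then $\mu=w\mathsf l$. If $v$ is good, then either $u$ is not good or $w$ is good, and in both cases $\mu=w\mathsf r$.

Now let all symbols act on infinite stacks over $Y$. The symbols above act on the top entry, and $\mathsf s$ pushes the empty word. The symbol $\mathsf p_\alpha$ pops the top entry, and then applies $\alpha$ if that entry was $w_0\mathsf r$.

Equations (E1)–(E3) hold by construction. In (E2) and the second part of (E1), both sides give $0$ outside their intended domain. Equation (E4) holds because $w_0\mathsf l\ne w_0\mathsf r$. Since $\mathsf s$ moves the all-zero stack, the system is non-trivial. ∎

We now turn a system into a protocol with roles $A,B,C$. For every symbol $\alpha$ and distinct roles $I,J$ there is a *channel* $\alpha_{IJ}$, with its own nonce $n_{\alpha IJ}$ owned by $J$. A message on this channel is

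$$J\to I:\ \{\mathit{tag},A,B,C,n_{\alpha IJ},n\}_{sk(J)},$$

where the tag is unique to the message and the payload nonce $n$ is optional. The protocol $P$ contains the following messages.

* For every equation $\alpha\beta=\gamma$ and every ordering $I,J,K$ of the roles, a new nonce of $K$ is sent on $\beta_{JK}$, then on $\alpha_{IJ}$, then on $\gamma_{IK}$.
* For all distinct $I,J$, a new nonce of $I$ is sent on $1_{JI}$ and returned on $1_{IJ}$.

A *round* $Q$ consists of one message without payload on every channel. We pad $P$ and $Q$ with payload-free messages on the channels $1_{IJ}$, so that each satisfies (P1), begins with a send of $A$ and ends with a read of $A$.

Let $P\cdot Q^t$ be $P$ followed by $t$ rounds with distinct tags. All its nonces are public, so it is leak-free. At the end, $A$ claims synchronisation, which is anchored. It also claims agreement with $B$ on the role names and on the nonces of all channels $\alpha_{AB}$.

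**Lemma 15.** If the system is non-trivial, both claims fail for every $t$. If it collapses within radius $d$, both claims hold for $t\ge 2d+4$.

*Proof.* Take a solution in which $x_0\alpha\ne x_0$. For every point $x$ take runs $x_A,x_B,x_C$, all with the same trusted agents. Let $x_I$ read its messages on each channel $\beta_{IJ}$ from $(x\beta)_J$. The equations ensure that each run receives consistent values for each payload.

The last read of $(x_0)_A$ depends on only finitely many events, and these form a trace. In it, $(x_0)_A$ holds the nonces of $1_{AB}$ and $\alpha_{AB}$ from two different runs of $B$. So both claims fail.

Now suppose that the system collapses, and consider any trace. Let a run $u$ with trusted agents read a message on a channel $\alpha_{IJ}$. It was signed earlier by the run that generated $u$'s value of the channel nonce. That run has the same agents and is the same for all messages on the channel. Denote it by $u\,\alpha_{IJ}$.

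If $u$ has completed its part of $P$, then

$$u\,\alpha_{IJ}\beta_{JK}=u\,\gamma_{IK}\quad\text{for each equation }\alpha\beta=\gamma,\qquad u\,1_{IJ}1_{JI}=u,\tag{3}$$

because in each case the two sides generated the same payload value.

If $u$ has completed round $i\ge1$, then $u\,\alpha_{IJ}$ has sent a message of that round, and so has completed everything before it. Hence (3) holds at all runs within $t$ channel steps of the claimant $x$.

On runs of $A$ define $u*\alpha=u\,\alpha_{AB}1_{BA}$. Within radius $d$ of $x$, equations (3) give $u*1=u$ and

$$u*\alpha=u\,\alpha_{AB}1_{BC}1_{CA}=u\,\alpha_{AC}1_{CA}.$$

For each equation $\alpha\beta=\gamma$ they also give

$$(u*\alpha)*\beta=u\,\alpha_{AB}1_{BA}\beta_{AC}1_{CA}=u\,\alpha_{AB}\beta_{BC}1_{CA}=u\,\gamma_{AC}1_{CA}=u*\gamma.$$

These calculations use (3) at most three channel steps beyond $u$. Since the system collapses, $x*\alpha=x$ for every $\alpha$.

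Put $y=x\,1_{AB}$ and $z=x\,1_{AC}$. By (3), the channels $1_{IJ}$ do not leave the set $\{x,y,z\}$, and $x\,\alpha_{AB}=(x*\alpha)\,1_{AB}=y$. Also

$$u\,\alpha_{IJ}1_{JK}=u\,\alpha_{IK}=u\,1_{IJ}\alpha_{JK}.$$

So if $\alpha_{IJ}$ does not leave the set, neither do $\alpha_{IK}$ and $\alpha_{JK}$. Starting from $\alpha_{AB}$, this covers all six channels of $\alpha$.

Thus every message read by one of $x,y,z$ was sent earlier by another of them. By (P1) and backward induction from the last message, these three runs have handled all messages. They form a cast, and both claims hold. ∎

**Theorem 16.** For leak-free protocols with any number of roles, secrecy, agreement and anchored synchronisation are decidable in exponential time. So is leak-freeness for simply locked protocols. Agreement and anchored synchronisation are EXPTIME-hard already for three roles, when every message is a signature on a tag, all role names and at most two public nonces.

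*Proof.* The upper bounds follow from Lemma 6 and Theorems 8 and 10. The lower bound follows from Lemmas 14 and 15. ∎

It is observed in [1] that a later phase of WiMAX repairs an authentication flaw of an earlier one. The same construction shows that, with three roles, one cannot decide whether repeated confirmation will ever achieve this.

**Corollary 17.** For protocols $P$ and rounds $Q$ as above, it is undecidable whether there is a $t$ such that $A$ synchronises at the end of $P\cdot Q^t$.

*Proof.* Turn a finite monoid presentation into a system. If the monoid is non-trivial, its action on itself shows that the system is non-trivial. If it is trivial, every symbol can be rewritten to the empty word through words of some bounded length $d$, so the system collapses within radius $d$. Triviality of finitely presented monoids is undecidable [22]. Now apply Lemma 15. ∎

### 4.3 Chains of components

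Call a protocol *named* if every role name occurs in every block. Sessions with different agents then cannot interfere, by the disjoint encryption argument of [18].

**Lemma 18.** If a claim of a named protocol fails in some trace, it fails in a trace whose runs all have the same trusted agents.

*Proof.* Let $\rho$ be the claimant's assignment of agents. Delete the runs with other assignments, and give their fresh values to the intruder. At any point of the trace, let $D$ be the set of terms derivable after this deletion.

Call a ciphertext *alien* if it is not an instance of a block under $\rho$. Let $D^+$ be the closure of $D$ under pairing and under forming alien ciphertexts with any key whose nonces and shares lie in $D$. A term of $D^+$ that contains no alien ciphertext lies in $D$. It follows that $D^+$ is closed under the intruder's operations.

We show by induction that every term derivable in the original trace lies in $D^+$. A deleted run reads only alien ciphertexts, and the remaining runs never send any. So each such ciphertext in $D^+$ was formed from its parts, and all values that the deleted run handles lie in $D$. Its sent messages therefore lie in $D^+$.

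Hence the remaining runs form a trace. Any nonce or key that was derivable still is, and the claimant has gained no partner. ∎

In this subsection we consider only traces whose runs all have the same trusted agents. Leak-freeness is required only of these.

A *chain* is a protocol whose messages are divided into consecutive *components*. A component may use any names from earlier components, so this includes the chaining composition of [1]. The *checkpoints* of a chain are the synchronisation claims made by each role at its last read in each component. Checkpoints that are already verified stop the search for sources from entering earlier components.

**Theorem 19.** Consider named chains with anchored checkpoints and at most $b$ blocks per component. The following can be decided in time $2^{O(b)}N^{O(1)}$:

1. for a leak-free chain, whether all checkpoints hold and, if they do, whether any given secrecy, agreement or anchored synchronisation claim holds;
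2. for a simply locked chain, whether it is leak-free and all its checkpoints hold.

*Proof.* In all skeletons we now mark every role name and regard all nodes as equivalent on role names. We also add a relation "$y$ *delivers* $m_i$ to $x$", which homomorphisms must preserve. It implies $x\sim_v y$ for every $v$ in $m_i$, and it orders the send before the read. Rule (R3) is waived for a message that is delivered to $x$.

In Lemma 5, let $y$ deliver $m_i$ to $x$ if $y$ sent the same instance before $x$ read it. In Lemma 7, the intruder forwards a delivered message unchanged. In the synchronisation criterion, delivery becomes a third way to meet the last condition. In the observation that opens the proof of Theorem 10, a deliverer takes the place of a source.

With these changes, the proofs of Theorem 10, and of Theorem 8 for secrecy, agreement and anchored claims, go through as written. They need only a closed skeleton that extends the seed and maps into the skeleton of every leak-free trace extending it.

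Assume that the checkpoints of the components before the $j$th hold in all leak-free traces. Take the seed of a claim, or of a leak test, for a message of component $j$. Run the procedure of Lemma 6 with one addition.

When the root is created, or a node is created by (R3), consider the last read $m_p$ of its role before component $j$, if there is one. This read is a checkpoint. Add new nodes for the other roles involved in $m_1,\dots,m_p$, each just tall enough to handle its part of these messages. Let this cast deliver $m_1,\dots,m_p$. Since the checkpoint holds, the addition preserves the homomorphisms into skeletons of leak-free traces.

Every message before component $j$ that a node has read is then delivered to it. Merging preserves this, because a merged node has the reads of its taller part. So (R3) applies only to blocks of component $j$, and the addresses of Lemma 6 consist of such blocks. At most $2^b$ nodes are created as the root or by (R3), and each brings at most one further node per role.

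The construction therefore takes time $2^{O(b)}N^{O(1)}$. So does checking the criterion, since the cast of an anchored claim is found by following names to their owners.

Treat the components in order. If the criterion of a checkpoint fails, that checkpoint fails in some trace. Otherwise all checkpoints hold in all leak-free traces. The construction is then available in every component, for any further claim and for the tests of Theorem 10. ∎

The dependence on $b$ cannot be made polynomial. The protocols of Lemma 15 are named, and a backward induction as in its proof is the only use of the last claim. More simply, take $P\cdot Q^t$ as a single component after appending messages that let $B$ and $C$ hear from $A$: one payload-free message on $1_{BA}$ and then one on $1_{CB}$. Its three checkpoints hold when the system collapses and $t\ge 2d+4$, since the last readers of roles $B$ and $C$ are then the partners $y$ and $z$ of a claimant $x$. The checkpoint of $A$ fails when the system is non-trivial.

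## 5 Key Establishment in WiMAX

We illustrate the two-role algorithm on the first five messages of the sequence studied in [1], omitting certificates and session identifiers. The keys $K_j=f_j(n,\mathit{ms},\mathit{bs})$ are derived from the shared nonce $n$ and the two identities.

$$\begin{array}{lll}
1.&\mathit{ms}\to\mathit{bs}:&\{n_1,\mathit{ms}\}_{sk(\mathit{ms})}\\
2.&\mathit{bs}\to\mathit{ms}:&\{n_1,n_2,\{n,\mathit{ms}\}_{pk(\mathit{ms})},\mathit{bs}\}_{sk(\mathit{bs})}\\
3.&\mathit{ms}\to\mathit{bs}:&\{n_2\}_{sk(\mathit{ms})}\\
4.&\mathit{bs}\to\mathit{ms}:&\{n_3\}_{K_1}\\
5.&\mathit{ms}\to\mathit{bs}:&\{n_4,n_3\}_{K_2}
\end{array}$$

The protocol is simply locked. The only private nonce that is sent again as content is $n_3$. In its leak test, the source of message 4 marks $\mathrm{lock}(n_3)=\{n\}$. So $n_3$ is protected in message 5, and the protocol is leak-free.

Let the root $x$ be a base station of height 3. Message 3 has a source $y_3$, and the edge $xy_3$ carries only $n_2$ and $\mathit{ms}$. The name $\mathit{bs}$ is unmarked at $y_3$, so nothing that $y_3$ has read is unforgeable. No neighbour agrees with $x$ on $\mathit{bs}$. This is the man-in-the-middle attack reported in [1].

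At height 5 there is also a source $y$ for message 5. Its edge carries $n$, $n_3$, $n_4$ and both role names. Step (c) makes $x$ the source of messages 2 and 4 at $y$. This puts $n_1$ on the edge, so (R5) merges the source of message 1 with $y$. Now $y$ agrees with $x$ on every identifier.

However, $y_3$ remains a separate node, and no name is born in message 3. So the base station obtains agreement but not synchronisation.

Finally, add $\mathit{bs}$ to message 3, as proposed in [1]. Then $\mathit{bs}$ is marked at $y_3$. Step (c) puts $n_1$ on its edge, $y_3$ merges with $y$, and synchronisation holds.

## 6 Related Work

### 6.1 Decidability and complexity

Secrecy is undecidable for unboundedly many sessions with nonces, even when messages have bounded size [15]. For a bounded number of sessions, finding an attack is NP-complete [24]. The classical polynomial-time result is that of Dolev, Even and Karp [13] for ping-pong protocols, which have neither fresh nonces nor pairs.

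The closest work is that of Lowe [21] and of Ramanujam and Suresh [23]. They show that secrecy is decidable for tagged protocols without temporary secrets or forwarded ciphertexts, by bounding the attacks that must be searched. Leak-freeness is essentially the secrecy notion of [23].

Larger decidable classes and better session bounds are given in [5, 6, 14, 17]. Dynamic tags reduce secrecy and non-injective authentication to a bounded number of sessions [2]. Static tags make resolution terminate on an abstraction of the protocol [3]. Several of these results allow features that we exclude, so the classes are incomparable. Our contribution is the complexity classification, including synchronisation. As far as we know, none of these works gives an exact polynomial-time algorithm for authentication or a separation between two and three roles.

### 6.2 Composition

Disjoint encryption [18], Protocol Composition Logic [11], the framework of [1] and later composition theorems [7, 20] give sufficient conditions for security of a composition. Several of them apply to components more general than ours. Theorem 19 instead decides the composed protocol exactly, with a bound on the cost. A negative answer comes with a trace of the composed protocol.

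### 6.3 Proof techniques

Searching backwards from a claim is the method of CPSA [12] and Scyther [9]. Rule (R3) and Lemma 12 are in the spirit of authentication tests [19]. Those searches branch in general, whereas in our class one scenario suffices. Its construction is a chase, and sources and fresh names behave much like inclusion and functional dependencies [8]. The injectivity condition in Theorem 13 is a two-role form of the loop property of [10].

In Lemma 14, representing truth by the equality of two elements follows the lower bound for unification in [16]. Making one equality collapse everything is Markov's device [22].

## 7 Conclusion

For typed, leak-free protocols whose encryptions have distinct forms, the two statements that motivated [1] now have precise counterparts. Exponential cost is avoidable with two roles and unavoidable with three. For named chains with anchored synchronisation claims at the end of every component, it is confined to the largest component. Such intermediate claims are therefore useful to a verifier as well as to a designer.

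The results do not cover temporary secrets, tickets, type-flaw attacks or algebraic properties of the primitives. We have not treated the session-uniqueness property of [1], our EXPTIME lower bound concerns authentication only, and the algorithms have not been implemented. A natural next question is whether the two-role algorithm extends to forwarded ciphertexts.
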